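\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathcal R}
\def\D{\mathcal D}
\def\F{\mathbb F}
\def\K{\mathbb K}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Time and Memory in Muller Games of Trap-Depth One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Zielonka tree is the standard measure of the complexity of a Muller condition. We show that it can greatly overstate both the time needed to solve a game and the memory needed to win it, already for upward-closed conditions, whose games have trap-depth one. We construct polynomial-time decidable conditions whose games are solvable in polynomial time on all arenas, although their trees have slightly superpolynomial size and winning can require superpolynomial memory on arenas of quadratic size. We also prove that there are non-explicit conditions with $m$ colors and $2^{(1-\varepsilon)m}$ leaves for which $O_\varepsilon(e\log(em))$ memory states suffice on every arena with $e$ edges. Horn asked in 2009 whether the memory bounds given by the tree are attained on arenas of polynomial size. The answer is no, for pure and for randomized strategies. Finally, we give explicit conditions with $2^{m^{\Omega(1)}}$ leaves for which quasi-polynomial time and memory suffice on arenas with at most $m^{\log m}$ edges. No complexity assumption is used.
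\end{abstract}

\maketitle

\section{Introduction}

In a Muller game two players, Red and Blue, push a token forever through a finite directed graph, the \emph{arena}. Vertices may carry colors from a set $C$ of size $m$. The \emph{condition} is a family $\R$ of subsets of $C$, and Red wins when the set of colors seen infinitely often belongs to $\R$. Two costs are attached to such a game: the time needed to find out who wins, and the memory that the winner needs in order to play.

Grinshpun, Phalitnonkiat, Rubin and Tarfulea \cite{GPRT} proved that the winner is decided by a finite game in which the players choose smaller and smaller \emph{traps}. The number of rounds that the winner needs is the \emph{trap-depth}. They obtained algorithms from this for parity games. They asked whether traps are algorithmically useful for other classes of Muller games, and in particular for games of small trap-depth.

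The usual guide to such questions is the \emph{Zielonka tree} of the condition \cite{Z98}. Its number of leaves is the size of the smallest deterministic parity automaton for the condition \cite{CCF21}. Games can be solved in time proportional to this number, times a quasi-polynomial factor \cite{HJP26}. Recent preprints report polynomial algorithms for parity games (see \cite{C26}), which would make every class with polynomial-size trees tractable. For the classes of all Muller and all Rabin conditions, a factorial running time is necessary under the Exponential Time Hypothesis, up to a constant in the exponent \cite{CJKLS,CPPST}. The tree also gives the exact worst-case memory, by Dziembowski, Jurdzi\'nski and Walukiewicz \cite{DJW97} for pure strategies and by Horn \cite{H09} for randomized ones.

All this suggests that a large tree makes games expensive. We show that it need not. An arena can exploit a condition only through its traps, and the traps of a small arena may be too simple to find the complexity that the tree contains. The effect appears already for upward-closed conditions, where the trap-depth is one.

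\subsubsection*{Memory on small arenas}

The arenas that witness the memory bounds of \cite{DJW97,H09} can be exponentially large in $m$. Horn \cite[Section 6]{H09} asked whether the bounds still hold on arenas of size polynomial in $m$, as they do for Streett conditions. Theorem~\ref{thm:random} gives a negative answer, with a gap close to the largest possible for upward-closed conditions:
\begin{quote}
There are conditions whose worst-case memory is at least $2^{(1-\varepsilon)m}$, but for which $O_\varepsilon(e\log(em))$ states suffice on every arena with $e$ edges.
\end{quote}
Theorem~\ref{thm:randomized} gives the same answer for randomized strategies. These conditions come from a counting argument and are not explicit. Theorem~\ref{thm:explicit} gives polynomial-time decidable conditions with worst-case memory $2^{m^{\Omega(1)}}$ for which quasi-polynomial memory and time suffice on all arenas with at most $m^{\log m}$ edges.

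\subsubsection*{Polynomial time beyond the Zielonka tree}

Our algorithmic result is Theorem~\ref{thm:time}:
\begin{quote}
There is a polynomial-time decidable sequence of conditions with Zielonka trees of size $m^{\omega(1)}$ whose games, on all arenas, can be solved in deterministic polynomial time.
\end{quote}
If the conditions may be described by short random tables, the size can be made $m^{(\log\log m)^K}$ for any fixed $K$. Red needs this much memory on an arena with $O(m^2)$ edges. So these games cannot be turned into parity games by adding polynomially many memory states, even if the memory is tailored to the arena.

To our knowledge, every class of Muller conditions previously known to be tractable on all arenas has trees of polynomial size. Horn's algorithm for explicit Muller games \cite{H08} is of a different kind, since it requires the colors to be the vertices themselves. Upward closure alone is not enough, as the problem is co-NP-hard for upward-closed conditions in general \cite{HD05}.

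The algorithm runs Razborov's method of approximations \cite{R85,AB87} on a monotone circuit that describes the traps of the arena. Blue's winning sets are arranged in layers, each sparser and more numerous than the one before. We try the first few layers exhaustively. If this fails, the last layer tried supplies the negative examples for the approximation. The terms that the approximation discards then identify, by linear algebra, all the sets in later layers that Blue could use.

The tools are classical. Sparse families with limited independence serve as positive examples in \cite{HR00}, sunflowers are used algorithmically on formulas in \cite{GMR13}, and sunflower lemmas under limited independence are studied in \cite{CFMSY,S26}. Each of our layers is an almost independent sample space in the sense of \cite{NN93,AGHP}. What is new is the hierarchy, in which a layer can serve as either the positive or the negative examples. This lets a single polynomial bound hold for arenas of every size.

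\section{Muller Games and Upward-Closed Conditions}

Logarithms are to base $2$. An \emph{arena} $G$ is a finite directed graph without dead ends. Each vertex is owned by Red or by Blue and carries at most one color from $C$. We write $e$ for the number of edges, which also bounds the number of vertices. The owner of the current vertex chooses the next edge. The vertices are partitioned into the \emph{winning regions} $W_{\mathrm{Red}}$ and $W_{\mathrm{Blue}}$, and to \emph{solve} the game is to compute them.

A strategy has \emph{memory} $t$ if it is given by a machine with $t$ states that reads the edges of the play and chooses moves from its state and the current vertex. We say that memory $t$ \emph{suffices} on $G$ if Red has such a strategy that wins from every vertex of $W_{\mathrm{Red}}$.

\begin{definition}
For a player $\sigma$, a \emph{$\sigma$-trap} is a nonempty set $X$ of vertices such that every vertex of $\sigma$ in $X$ has all its successors in $X$, and every other vertex in $X$ has a successor in $X$. The \emph{$\sigma$-attractor} of a set $Y$ consists of the vertices from which $\sigma$ can force a visit to $Y$.
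\end{definition}

A trap $X$ induces an arena $G[X]$. We use the following standard facts.

\begin{lemma}[\cite{Z98}]\label{lem:standard}
Let $U$ be the $\sigma$-attractor of $Y$.
\begin{enumerate}
\item The set $U$ is computable in linear time, and $\sigma$ can force a visit to $Y$ from $U$ by a memoryless strategy. The complement of $U$ is the largest $\sigma$-trap disjoint from $Y$, or is empty if there is no such trap.
\item If $Y\subseteq W_\sigma$, then $W_\sigma$ is the union of $U$ and the winning region of $\sigma$ in the arena obtained by deleting $U$.
\item If $W_\sigma$ is nonempty, it is a trap for the opponent, and $\sigma$ wins from every vertex of $G[W_\sigma]$.
\end{enumerate}
\end{lemma}

\subsection{Upward-closed conditions}

The root of the \emph{Zielonka tree} of $\R$ is labeled $C$. The children of a node labeled $B$ are labeled by the maximal subsets of $B$ that are winning for the player who loses with $B$.

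Write $\D=2^C\setminus\R$ for the family of sets that are winning for Blue. The condition is \emph{upward-closed} if $\D$ is closed under taking subsets. We exclude the trivial cases by assuming $\emptyset\in\D$ and $C\notin\D$. The tree then consists of a root and $\ell(\R)$ leaves, one for each maximal member of $\D$. By \cite{DJW97}, $\ell(\R)$ is exactly the memory that Red needs in the worst case over all arenas.

These games have trap-depth one in the sense of \cite{GPRT}: once Blue has chosen a trap whose colors form a member of $\D$, no subset of it is winning for Red. Except in Section~\ref{sec:randomized}, all conditions below are upward-closed.

A \emph{monotone circuit} is built from inputs indexed by colors, constants, and binary AND and OR gates. Its size counts all its gates, including inputs. It computes a function $g:2^C\to\{0,1\}$, and it \emph{accepts} $B$ if $g(B)=1$.

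\section{The Trap Test}

\subsection{Characterization}

Both time and memory depend on the arena through a single Boolean function.

\begin{definition}
The \emph{trap test} of $G$ is the function $\tau_G:2^C\to\{0,1\}$ with $\tau_G(B)=1$ if and only if $G$ has a Red-trap all of whose colors lie in $B$.

Let $g:2^C\to\{0,1\}$ vanish on $\D$. A \emph{$g$-cover} is a list of sets $B_1,\ldots,B_t$ with $g(B_i)=0$ such that every member of $\D$ is contained in some $B_i$. The least length of a $g$-cover is denoted $\cov(g)$.
\end{definition}

\begin{theorem}\label{thm:test}
Let $\R$ be upward-closed.
\begin{enumerate}
\item For every arena $G$, a monotone circuit of size $O(e^2)$ for $\tau_G$ can be constructed in polynomial time.
\item Red wins from every vertex of $G$ if and only if $\tau_G$ vanishes on $\D$. In that case memory $\cov(\tau_G)$ suffices.
\item Let $g$ be a nonconstant function that vanishes on $\D$ and has a monotone circuit of size $s$. Then there is an arena with $O(s)$ edges on which Red wins from every vertex and needs memory at least $\cov(g)$.
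\end{enumerate}
\end{theorem}

The \emph{search problem} for $g$ is to find a set $B\in\D$ with $g(B)=1$, or to report that there is none.

\begin{corollary}\label{cor:solve}
A game on $G$ can be solved with polynomial overhead by solving the search problem for the trap tests of at most $e$ subarenas of $G$. If $W=W_{\mathrm{Red}}$ is nonempty, memory $\cov(\tau_{G[W]})$ suffices.
\end{corollary}

\begin{proof}
If the search returns $B$, then Blue wins on the largest Red-trap with colors in $B$ by staying there. Delete its Blue-attractor and repeat. If the search finds nothing, Red wins on all remaining vertices. Both claims now follow from Lemma~\ref{lem:standard} and Theorem~\ref{thm:test}(2).
\end{proof}

Taking $g$ in part (3) to be the indicator function of $\R$ gives $\cov(g)=\ell(\R)$. So the worst-case memory is attained on small arenas whenever $\R$ has a small monotone circuit. Any upward-closed counterexample must be hard for monotone circuits.

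\subsection{Proof of Theorem~\ref{thm:test}}

For (1), let $X_0$ consist of the vertices that are uncolored or have their color in $B$. Let $X_{i+1}$ consist of the Red vertices of $X_i$ with all successors in $X_i$ and the Blue vertices of $X_i$ with some successor in $X_i$. Then $\tau_G(B)=1$ exactly when $X_e\ne\emptyset$. Each step takes $O(e)$ monotone gates.

For (2), if $\tau_G(B)=1$ for some $B\in\D$, then Blue wins inside the corresponding trap. Otherwise let $B_1,\ldots,B_t$ be a $\tau_G$-cover. By Lemma~\ref{lem:standard}(1), Red has for each $i$ a memoryless strategy that forces, from every vertex, a visit to a color outside $B_i$. In state $i$ Red follows this strategy, and on seeing such a color passes cyclically to the next state. The set of colors seen infinitely often lies in no $B_i$, so it is not in $\D$.

For (3), first eliminate the constants from the circuit. The vertices of the arena are the gates. Red owns the AND gates and Blue the OR gates, and a move leads from a gate to one of its arguments. An input carries its own color and has a single edge, to the output gate. Every Red-trap contains the output gate. If the colors of the trap lie in $B$, then by induction all its gates are true on $B$, so $g(B)=1$. Hence the trap test vanishes on $\D$, and Red wins everywhere.

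Fix a strategy that wins from the output gate. For each memory state $\omega$, let $K_\omega$ be the set of inputs that Blue can reach in one descent from the output when Red starts in state $\omega$. We have $g(C\setminus K_\omega)=0$. Otherwise Blue could stay on gates that are true on $C\setminus K_\omega$, and so reach an input outside $K_\omega$. If some $A\in\D$ met every $K_\omega$, Blue could end every descent in $A$ and win. So the sets $C\setminus K_\omega$ form a $g$-cover. \qed

\section{Memory on Small Arenas}

\subsection{A Random Condition}

\begin{theorem}\label{thm:random}
For every $\varepsilon>0$ there are constants $b$ and $c$ with the following property. For every positive multiple $m$ of $b$ there is an upward-closed condition $\R$ on $m$ colors, with $\ell(\R)\ge 2^{(1-\varepsilon)m}$, such that on every arena with $e$ edges:
\begin{enumerate}
\item memory $c\,e\log(em)$ suffices;
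\item the game can be solved in time polynomial in $e$ and $m$, given a membership oracle for $\R$.
\end{enumerate}
\end{theorem}

Since $\ell(\R)\le 2^m$, an arena that attains the bound of \cite{DJW97} for this condition must have $\Omega(\ell(\R)/m)$ edges.

We arrange sets of colors in a tree ordered by inclusion, and give a random half of them to Blue. A trap test that accepts many sets of the tree and none of Blue's must predict many coin tosses.

Choose an even $b$ such that $h:=\frac12\binom{b}{b/2}\ge 2^{(1-\varepsilon)b}$. Let $P$ be the family of subsets of $[b]$ of size $b/2$, and split it into $h$ pairs. Put $n=m/b$ and $C=[n]\times[b]$. For a word $x=x_1\cdots x_i$ over $P$, with $0\le i\le n$, let
\[
U_x=\{(j,p)\in C: j>i\text{ or }p\in x_j\}.
\]
Then $U_x\subseteq U_y$ if and only if $y$ is a prefix of $x$.

For every word $x$ of length at most $n-2$ and each of the $h$ pairs $\{p,p'\}$, toss an independent fair coin to \emph{mark} exactly one of $xp$ and $xp'$. Mark also all words of length $n$. Let $\D$ consist of the subsets of the sets $U_x$ with $x$ marked.

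Call a word \emph{open} if none of its prefixes, itself included, is marked. The maximal members of $\D$ are the sets $U_{xp}$ with $x$ open and $xp$ marked. There are $h^{n-1}$ open words of length $n-1$. Thus $\ell(\R)\ge h^n\ge2^{(1-\varepsilon)m}$ for every outcome of the coins.

\begin{algorithm}
\caption{Search$(g)$}\label{alg:search}
\begin{algorithmic}[1]
\STATE $\mathcal B:=\emptyset$; put the empty word on a stack
\WHILE{the stack is nonempty}
\STATE pop a word $x$
\FORALL{$p\in P$}
\IF{$g(U_{xp})=0$}
\STATE add $U_{xp}$ to $\mathcal B$
\ELSIF{the oracle says that $U_{xp}\in\D$}
\RETURN the set $U_{xp}$
\ELSE
\STATE push $xp$
\ENDIF
\ENDFOR
\ENDWHILE
\RETURN the cover $\mathcal B$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Fix any function $g:2^C\to\{0,1\}$. Algorithm~\ref{alg:search} returns either a member of $\D$ accepted by $g$, or a list of sets rejected by $g$ such that each member of $\D$ lies in one of them. The probability that it receives at least $t$ negative answers from the oracle is at most $2^{-t}$.
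\end{lemma}

\begin{proof}
Only open words enter the stack. Suppose the stack runs empty, and let $y$ be marked. Let $x$ be the longest prefix of $y$ that entered the stack, and let $xp$ be the next prefix. Then $U_{xp}$ was added to $\mathcal B$, and it contains $U_y$.

Since $x$ is open, a query about $U_{xp}$ asks whether $xp$ is marked. No word is queried twice. The answer is certainly positive if $xp$ has length $n$, or if its partner $xp'$ has already received a negative answer. Otherwise it is decided by a coin on which the run has not yet depended. So each answer is negative with conditional probability at most $1/2$, and a positive answer ends the run.
\end{proof}

\begin{lemma}\label{lem:names}
Suppose that some functions $g:2^C\to\{0,1\}$ are given binary names, each string naming at most one function. There is an outcome of the coins such that, for every function with a name of length $\lambda$, Algorithm~\ref{alg:search} examines at most $2h(2\lambda+2)$ sets.
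\end{lemma}

\begin{proof}
The probability that, for some $\lambda$, a function with a name of length $\lambda$ receives $2\lambda+2$ negative answers is at most $\sum_{\lambda\ge0}2^\lambda2^{-2\lambda-2}=1/2$. For every other outcome at most $2\lambda+2$ words enter the stack, and each accounts for $2h$ sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Name $\tau_G$ by a description of $G$ in $O(e\log(em))$ bits, and fix the coins by Lemma~\ref{lem:names}. Trap tests are monotone, so if Algorithm~\ref{alg:search} returns a cover, the test vanishes on $\D$. The algorithm therefore solves the search problem for every trap test, and any cover it returns has length $O(e\log(em))$. Apply Corollary~\ref{cor:solve}.
\end{proof}

\subsection{Randomized Strategies}\label{sec:randomized}

Randomized strategies need no memory for upward-closed conditions \cite[Corollary 6.1]{H09}. To treat them we add a color $z$ and put
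\[
\R^+=\{B\subseteq C\cup\{z\}: z\notin B\text{ or }B\setminus\{z\}\in\R\}.
\]
The root of the Zielonka tree of $\R^+$ has $\ell(\R)$ children, each with a single child, which is a leaf. So the worst-case memory for pure strategies is still $\ell(\R)$. By \cite[Corollary 6.2]{H09}, if the empty set is winning for Red, then the worst-case memory for winning almost surely with randomized strategies is the same as for pure strategies. This applies to $\R^+$.

\begin{theorem}\label{thm:randomized}
The condition $\R$ of Theorem~\ref{thm:random} can be chosen so that, for $\R^+$ too, pure strategies with memory $O_\varepsilon(e\log(em))$ suffice on every arena with $e$ edges. This also holds for almost-sure winning on arenas with chance vertices.
\end{theorem}

\begin{proof}
For $B\subseteq C$ consider the objective ``$z$ occurs finitely often, or some color of $C\setminus B$ occurs infinitely often''. Put $\tau^+_G(B)=0$ if Red wins it from every vertex of $G$, and $\tau_G^+(B)=1$ otherwise. This is a parity objective, so in the first case Red has a memoryless winning strategy \cite{EJ91}. Include the functions $\tau^+_G$ among those named in Lemma~\ref{lem:names}.

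We may restrict $G$ to Red's winning region for $\R^+$. Then $\tau_G^+$ vanishes on $\D$, and Algorithm~\ref{alg:search} returns a cover $B_1,\ldots,B_t$ with $t=O(e\log(em))$. In state $i$ Red follows the strategy for $B_i$, and passes cyclically to the next state on seeing a color of $C\setminus B_i$. If the state changes infinitely often, the colors of $C$ that recur lie in no $B_i$. If the state is eventually constant, then $z$ occurs finitely often. Red wins in both cases.

With chance vertices, read ``wins'' as ``wins almost surely''. Almost-sure winning for a parity objective needs only pure memoryless strategies, and does not depend on the values of the positive probabilities \cite{CJH03}. So the same names and the same argument apply.
\end{proof}

\subsection{An Explicit Condition}

For an explicit condition, a monotone lower bound takes the place of the counting argument.

\begin{theorem}\label{thm:explicit}
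There are a constant $\delta>0$ and an infinite sequence of upward-closed conditions, with membership decidable uniformly in time polynomial in the number $m$ of colors, such that $\ell(\R)\ge2^{m^\delta}$ and the following holds. On every arena with at most $m^{\log m}$ edges, memory $2^{(\log m)^{O(1)}}$ suffices, and the game can be solved in time $2^{(\log m)^{O(1)}}$.
\end{theorem}

We use two known results. The second is a consequence of the explicit extractors with logarithmic seed length in \cite{GUV09}.

\begin{lemma}[\cite{CGRSS}]\label{lem:matching}
There is $\gamma>0$ such that, for large $\nu$, every monotone circuit that decides whether a subgraph of $K_{\nu,\nu}$ has a perfect matching has size at least $2^{\nu^\gamma}$.
\end{lemma}

\begin{lemma}[\cite{GUV09}]\label{lem:extractor}
For $2u\le n$ there are $D=n^{O(1)}$ and a map $E:\{0,1\}^n\times[D]\to\{0,1\}^u$, computable uniformly in polynomial time, with the following property. If $Z$ contains at most half of $\{0,1\}^u$, then fewer than $2^{2u}$ strings $x$ satisfy $E(x,h)\in Z$ for all $h$.
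\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $n$ be large, $\nu=\lceil(\log n)^{3/\gamma}\rceil$ and $u=\lceil\log\nu!\rceil$. Number the perfect matchings of $K_{\nu,\nu}$ lexicographically from $0$. The colors are divided into \emph{blocks} $(i,h)$, for $1\le i\le n$ and $0\le h\le D$. Each block is a copy of the edge set of $K_{\nu,\nu}$, so $n\le m\le n^{O(1)}$.

A string $x\in\{0,1\}^n$ has a perfect matching in each block, its \emph{tag}. In block $(i,0)$ this is matching number $x_i$. In block $(i,h)$ with $h\ge1$ it is matching number
\[
E(x_1\cdots x_i0^{n-i},h)\bmod \nu!.
\]
Let $A_x$ be the union of the tags of $x$. Let $\D$ consist of the sets $A_x$ and of all sets that contain no perfect matching in some block. This family is closed under subsets and decidable in polynomial time. The $2^n$ sets $A_x$ are maximal in it.

Let $g$ be the trap test of an arena with at most $m^{\log m}$ edges. For a block $\Lambda$ and $\Gamma\subseteq\Lambda$ put $B_{\Lambda,\Gamma}=(C\setminus\Lambda)\cup\Gamma$ and $g_\Lambda(\Gamma)=g(B_{\Lambda,\Gamma})$. Compute all these values; there are at most $m2^{\nu^2}$. If some $g_\Lambda$ accepts a graph with no perfect matching, we have found an accepted member of $\D$. Assume that this does not happen.

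We claim that each $g_\Lambda$ accepts less than a fraction $1/(4D)$ of the perfect matchings. Otherwise take the OR of $4D(u+1)$ copies of $g_\Lambda$, each with one side of $K_{\nu,\nu}$ permuted independently at random. It misses a given matching with probability less than $1/\nu!$. So for some choice it accepts exactly the graphs that have a perfect matching. Its size is $2^{O(\log^2n)}$ by Theorem~\ref{thm:test}(1), which contradicts Lemma~\ref{lem:matching}.

A prefix $x_1\cdots x_i$ determines the tags in the blocks $(i',h)$ with $i'\le i$. Say that it \emph{survives} if each of these tags is accepted by the function $g_\Lambda$ of its block. Let $Z_i$ be the set of $u$-bit strings whose matching is accepted in some block $(i,h)$ with $h\ge1$. At most two strings give the same matching, so by the claim $Z_i$ contains at most half of all strings. By Lemma~\ref{lem:extractor}, fewer than $2^{2u}$ prefixes of each length survive. We list them by extending one bit at a time.

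If $g(A_x)=1$, then $x$ survives, by monotonicity. Testing the surviving strings therefore solves the search problem in time $2^{(\log m)^{O(1)}}$. If $g$ vanishes on $\D$, then the rejected sets $B_{\Lambda,\Gamma}$ and the sets $A_x$ with $x$ surviving form a $g$-cover of length at most $m2^{\nu^2}+2^{2u}$. Apply Corollary~\ref{cor:solve}.
\end{proof}

\section{A Polynomial-Time Algorithm for All Arenas}

The algorithm of Theorem~\ref{thm:random} needs an oracle, and that of Theorem~\ref{thm:explicit} needs a bound on the arena. We now dispense with both, at the price of a smaller tree. In this section $m$ ranges over the sufficiently large numbers of the form $2^{2^i}$. A condition will be described by a \emph{table} of $m(\log m)^{O(1)}$ bits.

\begin{theorem}\label{thm:time}
Fix $K\ge1$. For each such $m$ there is a table, describing an upward-closed condition $\R$ on $m$ colors, such that:
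\begin{enumerate}
\item one deterministic algorithm, given the table and any arena with $e$ edges, solves the game in time $(e+m)^{O_K(1)}$, and membership in $\R$ is decidable from the table in time $m^{O_K(1)}$;
\item on some arena with $O(m^2)$ edges Red needs memory at least $m^{(\log\log m)^K}$. In particular $\ell(\R)$ is at least this large.
\end{enumerate}
A random table has these properties with probability at least $1-1/m$. If the bound in (2) is weakened to $m^{\omega(1)}$, the tables can be computed deterministically in time $m^{O(1)}$.
\end{theorem}

\subsection{The Condition}

Fix a power of two $a\ge2$, and let $J$ satisfy $a^J\ge256$. Put $w_J=a^J$ and $w_{j-1}=w_j^5$ for $1<j\le J$. Let $m=2^n$, where $n\ge w_1^3$ is a power of two. For $1\le j\le J$ define
\[
r_j=\frac{w_j^2}{a^j},\qquad q_j=m^{1/r_j},\qquad k_j=32w_j^2,\qquad d_j=4k_jr_j,\qquad S_j=q_j^{w_j^2}=m^{a^j}.
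\]
All these are powers of two. We have $w_j\le r_j\le w_j^2$, so $2d_j\le w_j^5$ and $q_j\ge2^{w_1}\ge w_1^6$. Hence
\begin{equation}\label{eq:parameters}
r_j\ge256,\qquad q_j\ge\max(k_j^2,\,4d_j+2),\qquad 2d_i\le w_j\quad\text{for }i>j.
\end{equation}

We describe layer $j$, dropping the subscript. The table gives each color $c$ a linear equation $\langle v_c,y\rangle=b_c$, with $v_c\in\F_q^d$ and $b_c\in\F_q$. For $y\in\F_q^d$ put
\[
A_y=\{c\in C:\langle v_c,y\rangle=b_c\}.
\]
Let $\K$ be the extension of $\F_q$ of degree $4k$, and identify $\K^r$ with $\F_q^d$ by means of a basis. The table includes polynomials that define these fields. Call $y$ \emph{geometric} if
\[
y=(\beta,\alpha\beta,\ldots,\alpha^{r-1}\beta)\qquad\text{for some }\alpha,\beta\in\K.
\]
\emph{Layer $j$} consists of the sets $A_y$ with $y$ geometric. It has at most $|\K|^2=S^{256}$ members. A \emph{random member} is obtained by choosing $\alpha$ and $\beta$ uniformly and independently.

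The family $\D$ consists of all subsets of members of the layers $1,\ldots,J$.

\begin{definition}
A table is \emph{good} if in every layer:
\begin{itemize}
\item[(G1)] the vectors $v_c$ of any $k$ colors are linearly independent;
\item[(G2)] the vectors $v_c$ of any $2d$ colors span a subspace of codimension less than $3r$;
\item[(G3)] $|A_y|\le m/2$ for every $y\in\F_q^d$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:good}
If all $v_c$ and $b_c$ are uniform and independent, the table is good with probability at least $1-1/m$.
\end{lemma}

\begin{proof}
Recall that $m=q^r$. A union bound over $k$ colors and a nontrivial linear combination shows that (G1) fails with probability at most $m^kq^kq^{-d}\le m^{-2k}$. There are at most $q^{3rd}$ subspaces of codimension $3r$, so (G2) fails with probability at most $m^{2d}q^{3rd}q^{-6rd}=m^{-d}$. Finally, (G3) fails with probability at most $q^d2^mq^{-m/2}\le2^{-m/2}$, as $d\le m/8$ and $q\ge16$. Sum over the $J\le n$ layers.
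\end{proof}

\subsection{The Algorithm}

A \emph{sunflower} is a family of distinct sets any two of which have the same intersection, its \emph{core}. The \emph{petals} are the members with the core removed, and are pairwise disjoint. By the lemma of Erd\H{o}s and Rado \cite{ER60}, more than $w!\rho^w$ sets of size at most $w$ include a sunflower with $\rho$ members. Their greedy proof finds one in time polynomial in the size of the family.

Algorithm~\ref{alg:find} solves the search problem for a monotone circuit $g$. It attaches to each gate $\gamma$ a family $\mathcal F_\gamma$ of small sets. One should read this family as the approximation ``$\gamma$ is true on $B$ when $B$ contains a member of $\mathcal F_\gamma$''. Sets that become too large are collected in $\mathcal T$. The sunflower required by the inner loop exists because $w!\rho^w\le q_j^{5w^2}=S_j^5$.

\begin{algorithm}
\caption{Find$(g)$, for a monotone circuit $g$ of size $s$}\label{alg:find}
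\begin{algorithmic}[1]
\STATE $j:=$ the least index with $s\le S_j$, or $J$ if there is none
\STATE try all members of layers $1,\ldots,j$; if $g$ accepts one, return it\label{line:low}
\STATE if $j=J$, return ``none''
\STATE $w:=w_j$; $\rho:=q_j^{4w}$; $\mathcal T:=\emptyset$
\FORALL{gates $\gamma$, each after its arguments}
\STATE $\mathcal F_\gamma:=\begin{cases}
\emptyset,\ \{\emptyset\},\ \{\{c\}\}&\text{if $\gamma$ is $0$, $1$, the input $c$, respectively},\\
\mathcal F_{\gamma'}\cup\mathcal F_{\gamma''}&\text{if }\gamma=\gamma'\vee\gamma'',\\
\{T'\cup T'':T'\in\mathcal F_{\gamma'},\,T''\in\mathcal F_{\gamma''}\}&\text{if }\gamma=\gamma'\wedge\gamma''
\end{cases}$
\STATE move all sets of size greater than $w$ from $\mathcal F_\gamma$ to $\mathcal T$
\WHILE{$|\mathcal F_\gamma|>S_j^5$}
\STATE replace a sunflower with $\rho$ members in $\mathcal F_\gamma$ by its core\label{line:pluck}
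\ENDWHILE
\ENDFOR
\FORALL{$T\in\mathcal T$ and $j<i\le J$}
\STATE try all members of layer $i$ that contain $T$; if $g$ accepts one, return it\label{line:high}
\ENDFOR
\RETURN ``none''
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

From now on the table is good.

\subsubsection{General Lemmas}

The next three lemmas concern a single layer. The first says that a large set of colors almost determines the members that contain it. The other two say that a random member looks independent on small sets of colors.

\begin{lemma}\label{lem:list}
If $|T|\ge2d$, the members of the layer that contain $T$ can be listed in time $m^{O(1)}$.
\end{lemma}

\begin{proof}
The condition $T\subseteq A_y$ is a linear system in $y$. By (G2) it has fewer than $q^{3r}=m^3$ solutions. List them by Gaussian elimination and keep the geometric ones. This last test takes $O(r)$ operations in $\K$, whose elements have $(\log m)^{O(1)}$ bits.
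\end{proof}

\begin{lemma}\label{lem:independent}
Let $A$ be a random member of the layer and let $|T|\le k$. The distribution of $A\cap T$ is within total variation distance $q^{-2k}$ of the distribution that includes each color of $T$ independently with probability $1/q$.
\end{lemma}

\begin{proof}
This is the argument of \cite{NN93,AGHP}. For fixed $\alpha$, the map $\beta\mapsto(\langle v_c,y\rangle)_{c\in T}$ is $\F_q$-linear. If it is onto, then the conditional distribution of $A\cap T$ is exactly the independent one.

If it is not onto, then some nontrivial combination $v$ of the vectors $v_c$, $c\in T$, satisfies $\langle v,y\rangle=0$ for all $\beta$. By (G1), $v\ne0$. Every $\F_q$-linear functional on $\K$ has the form $x\mapsto\Tr(\theta x)$, where $\Tr$ is the trace to $\F_q$. Hence $\langle v,y\rangle=\Tr(\beta P_v(\alpha))$ for a nonzero polynomial $P_v$ over $\K$ of degree less than $r$, and $\alpha$ must be a root of $P_v$. There are fewer than $q^k$ choices of $v$. The fraction of such $\alpha$ is therefore at most $rq^k/q^{4k}\le q^{-2k}$.
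\end{proof}

\begin{lemma}\label{lem:petals}
Let $u\in\{1,w\}$ and $\rho=q^{4u}$. Let $P_1,\ldots,P_\rho$ be pairwise disjoint sets of at most $u$ colors each. A random member of the layer contains none of them with probability at most $2S^{-16}$.
\end{lemma}

\begin{proof}
We use the standard moment bound. Put $t=k/(2u)$, an integer, and
\[
Z_i=q^{|P_i|-u}\,\mathbf 1[P_i\subseteq A]-q^{-u},\qquad Z=Z_1+\cdots+Z_\rho.
\]
Then $|Z_i|\le1$. If the colors were independent, the $Z_i$ would be independent with mean zero. In the expansion of $Z^{2t}$, only the products involving at most $t$ distinct indices would then contribute to the mean. There are at most $\rho^tt^{2t}$ of these.

Each of the $\rho^{2t}$ products depends on at most $2tu=k$ colors. So Lemma~\ref{lem:independent} gives
\[
\mathbb E\,Z^{2t}\le\rho^tt^{2t}+2\rho^{2t}q^{-2k}.
\]
If $A$ contains no $P_i$, then $Z=-\rho q^{-u}$. By Markov's inequality and $t^2\le q$, this has probability at most
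\[
\Bigl(\frac{t^2q^{2u}}{\rho}\Bigr)^t+2q^{-k}\le q^{-k/2}+2q^{-k}\le2q^{-k/2}=2S^{-16}.\qedhere
\]
\end{proof}

\subsubsection{Soundness and Completeness}

Any set returned by Algorithm~\ref{alg:find} belongs to $\D$ and has been checked against $g$. It remains to justify the answer ``none''. This is clear when $j=J$. For $j<J$ it follows from the next lemma, since line~\ref{line:high} then reaches every accepted member of a later layer.

\begin{lemma}\label{lem:complete}
Suppose that $j<J$ and that $g$ rejects every member of layer $j$. Once all gates are processed, every set accepted by $g$ contains a member of $\mathcal T$.
\end{lemma}

\begin{proof}
Write $S=S_j$, so that $s\le S$. Let $\mathcal F$ be the final family of the output gate.

Suppose first that $B$ contains no member of $\mathcal T$. By induction on the gates, if $\gamma$ is true on $B$ then $B$ contains a member of $\mathcal F_\gamma$. Indeed, this holds when $\mathcal F_\gamma$ is first formed. The member in question is not moved to $\mathcal T$, and line~\ref{line:pluck} can only replace it by a subset. So it is enough to prove that $\mathcal F$ is empty.

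Call $B$ \emph{regular} if it contains at least one petal of every sunflower replaced during the run. For regular $B$ the converse holds: if $B$ contains a member of $\mathcal F_\gamma$, then $\gamma$ is true on $B$. The only step of the induction that needs comment is line~\ref{line:pluck}. If a regular set contains the core, it also contains a petal, and hence one of the sets that were replaced.

Each family has at most $S^{10}$ members when it is formed, and each replacement makes it smaller. So at most $sS^{10}\le S^{11}$ sunflowers are replaced. By Lemma~\ref{lem:petals}, a random member $A$ of layer $j$ fails to be regular with probability at most $2S^{-5}$.

Suppose that $T\in\mathcal F$. As $|T|\le w$, Lemma~\ref{lem:independent} shows that $A$ contains $T$ with probability at least $q_j^{-w}-q_j^{-2k_j}>2S^{-5}$. So some regular member of layer $j$ contains $T$. That member is accepted by $g$, a contradiction.
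\end{proof}

\subsubsection{Runtime}

\begin{lemma}\label{lem:runtime}
Algorithm~\ref{alg:find} runs in time $(s+m)^{O(a)}$, with an absolute implied constant.
\end{lemma}

\begin{proof}
If $j=1$, then $S_j=m^a$. Otherwise $S_{j-1}<s$ and $S_j=S_{j-1}^a$. In both cases $S_j\le(s+m)^a$. Line~\ref{line:low} tries at most $JS_j^{256}$ sets. Each gate is processed in time polynomial in $S_j$, and $|\mathcal T|\le sS_j^{10}$. Every $T\in\mathcal T$ has more than $w_j\ge2d_i$ colors for all $i>j$, by \eqref{eq:parameters}. So Lemma~\ref{lem:list} applies to each execution of line~\ref{line:high}.
\end{proof}

By Theorem~\ref{thm:test}(1) and Corollary~\ref{cor:solve}, games are solved in time $(e+m)^{O(a)}$. To decide whether $B\in\D$, run the algorithm on the AND of the colors of $B$.

\subsubsection{Memory}

\begin{lemma}\label{lem:memory}
On some arena with $O(m^2)$ edges, Red needs memory at least $m^{a^J}$.
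\end{lemma}

\begin{proof}
Let $g(B)=1$ if and only if $|B|>m/2$. This function has a monotone circuit of size $O(m^2)$, and it vanishes on $\D$ by (G3). A set $B$ with $g(B)=0$ omits at least $m/2\ge q_J^4$ colors. By Lemma~\ref{lem:petals} with $u=1$, a random member of layer $J$ lies in $B$ with probability at most $2S_J^{-16}$. Hence $\cov(g)\ge S_J^{16}/2\ge m^{a^J}$. Apply Theorem~\ref{thm:test}(3).
\end{proof}

Given $K$, choose $a\ge6^K$. Given $m=2^n$, choose the largest $J$ with $w_1^3\le n$. Since $w_1=a^{J5^{J-1}}$, for large $m$ we have
\[
\log\log m<3(J+1)5^J\log a\le6^J.
\]
Thus $a^J\ge(\log\log m)^K$. Together with Lemma~\ref{lem:good}, this proves all of Theorem~\ref{thm:time} except its last sentence.

\subsubsection{Deterministic Tables}

Take $a=2$ and fix $J\ge8$. The numbers $k,r,d$ of a layer do not depend on $m$. Consider the polynomial maps $v:\overline{\F}_2^{\,r}\to\overline{\F}_2^{\,d}$ of degree at most $2d$, over the algebraic closure of $\F_2$. Evaluation at any $2d$ or fewer distinct points is a surjective linear map on this space.

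For $k$ fixed distinct points, the maps with linearly dependent values therefore form a variety of codimension $d-k+1>kr$. For $2d$ fixed distinct points, the maps whose values have rank at most $d-3r$ form a variety of codimension $3r(d+3r)>2dr$. The choices of points have dimensions $kr$ and $2dr$. Hence, outside a proper subvariety, $v$ satisfies (G1) and (G2) for all choices of distinct points.

Some such $v$ has its coefficients in the infinite field $\bigcup_i\F_{2^{2^i}}$. The two properties are first-order statements about $\overline{\F}_2$, and so are decidable. An exhaustive search thus finds a suitable map for every layer.

Given $m$, run these searches for $J=8,9,\ldots$ for $m$ steps in total. Take the largest completed $J$ such that $w_1^3\le n$ and each field $\F_{q_j}$ contains the coefficients of its map. This $J$ tends to infinity with $m$. In each layer identify $C$ with $\F_q^r$, and put $v_c=v(c)$ and $b_c=c_1^{2d+1}$. Then $A_y$ is the zero set of a nonzero polynomial of degree $2d+1$. By the Schwartz--Zippel bound and \eqref{eq:parameters}, it has at most $(2d+1)m/q\le m/2$ elements. So the table is good.

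The fields have characteristic two and can be constructed in deterministic polynomial time \cite{S90}. Lemma~\ref{lem:memory} gives memory $m^{2^J}=m^{\omega(1)}$, while the exponent in Lemma~\ref{lem:runtime} does not depend on $J$. This completes the proof of Theorem~\ref{thm:time}.

\section{Summary and Critical Remarks}

For an upward-closed condition, an arena matters only through its trap test, which is a small monotone circuit. This has two consequences. The memory bounds given by the Zielonka tree can require arenas nearly as large as the tree. And a class of Muller conditions can be tractable even though its trees, and the memory needed on small arenas, are superpolynomial. So neither of these quantities characterizes the tractable classes among conditions that are given by polynomial-time membership tests.

Each result has a limitation. The condition of Theorem~\ref{thm:random} is not explicit. Theorem~\ref{thm:explicit} says nothing about very large arenas. In Theorem~\ref{thm:time} the tree is only slightly superpolynomial, and the exponent of the running time is far too large for practical use. All the conditions were built for the purpose, and we make no claim about conditions given by short Boolean formulas or by lists of winning sets.

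The slow growth in Theorem~\ref{thm:time} comes from the relation $w_{j-1}=w_j^5$, which leaves room for only about $\log\log\log m$ layers. We do not know whether the exponential gap of Theorem~\ref{thm:random} can be had without an oracle.

\begin{problem}
Is there a polynomial-time decidable sequence of Muller conditions, with $m$ colors and Zielonka trees of size $2^{m^{\Omega(1)}}$, whose games can be solved in polynomial time on all arenas?
\end{problem}

\end{document}
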